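# Stagewise Hankel Interpolation of Periodic Point Counts: Counterexamples to the Pólya–Carlson Conjecture for Group Automorphisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bell, Miles and Ward conjectured in 2014 that the dynamical zeta function of an automorphism of a compact metrizable abelian group is either rational or has a natural boundary. This paper disproves the conjecture. It constructs automorphisms whose zeta functions are transcendental and continue analytically along every path that avoids two points of the plane. The group can be connected with a mixing automorphism, or totally disconnected with an automorphism of zero entropy. A second construction continues a transcendental zeta function across its circle of convergence, for every radius in $(0,1)$. The method resembles the stagewise treatment of corrupted columns in robust Hankel matrix completion. Periods at which arithmetic forces a large rounding error play the role of corrupted columns, and they are handled in order of error size rather than in order of time.

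## 1. Introduction

The dynamical zeta function [1] encodes the numbers of periodic points of a map, and its analytic continuation is a basic tool for counting closed orbits. For group automorphisms, two kinds of behavior have been observed. Toral automorphisms have rational zeta functions [2]. In contrast, the automorphism dual to doubling on $\mathbb Z[1/6]$ has a zeta function that cannot be continued past its circle of convergence [3].

The Pólya–Carlson theorem [4] says that an integer power series with radius of convergence one is rational or has the unit circle as a natural boundary. For smaller radii this fails, as $(1-4z)^{-1/2}$ shows. Bell, Miles and Ward [5] conjectured that the dichotomy nevertheless holds for the zeta function of every compact abelian group automorphism.

The obstacle to a counterexample is divisibility. If $d\mid n$, the points of period $d$ form a subgroup of the points of period $n$. Suppose the counts are to be close to $A^n$. Once the counts at the proper divisors of $n$ are fixed, the factor that remains free has size about $A^{\varphi(n)}$, where $\varphi$ is Euler's function. Since $\liminf\varphi(n)/n=0$, rounding this factor does not guarantee an exponentially small relative error. Rounding each count separately therefore yields no continuation.

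Zhang's thesis [6, Chapter 3] meets a similar difficulty in signal recovery, where the data at some time instants, called columns, are entirely corrupted. Its structured alternating projection (SAP) algorithm ties the instants together through a low-rank Hankel structure. An outer loop raises the rank by one per stage, so that the largest corruptions are treated first. An inner loop reduces the error geometrically.

This paper's construction resembles that scheme run in the opposite direction: the corruptions are absorbed into a structured sequence rather than removed from one. The estimates it requires are proved here.

**Contributions.**

1. **A zeta function with no natural boundary.** There are automorphisms with transcendental zeta functions that are singular over at most two points of $\mathbb C$ (Theorem 1).
2. **The exact range of radii.** The dichotomy at the circle of convergence fails for every radius in $(0,1)$ (Theorem 2).
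3. **Robustness of the examples.** Assuming connectedness and mixing does not restore the conjecture. Neither does assuming finite entropy.

### 1.1 Related Work

**Positive results.** The conjecture is verified in [5] for classes of solenoids, that is, connected finite-dimensional groups. Related dichotomies have been proved for endomorphisms of abelian varieties [7] and of tori [8] in positive characteristic, and for adelic perturbations of linear recurrences [9]. To the author's knowledge, the general conjecture has remained open.

**Prescribed growth.** Ward [10] used products of finite fields to realize every exponential growth rate of periodic points. Haynes and White [11] studied finer growth rates using primes in progressions and intervals. Model I below is Ward's construction, and Model II is a product of $S$-integer systems [12]. The new step is to choose the primes so that the whole counting sequence has an analytic structure.

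**Related and borrowed techniques.** The similar stagewise rank increase in [6] goes back to AltProj [13]. Forcing arithmetic values by successive interpolation is a classical device of Stäckel [14]. Multiplying coefficients by a polynomial that vanishes at exceptional indices is used in [8]. Covering maps are applied to integer power series in [15]. Lemma 2 is an elementary form of known results on the distribution of $\varphi$ [16].

## 2. Problem Formulation

Let $T$ be a continuous automorphism of a compact metrizable abelian group $X$. Suppose that the number $F_T(m)$ of fixed points of $T^m$ is finite for all $m\ge1$. The zeta function is
$$
\zeta_T(z)=\exp\sum_{m\ge1}\frac{F_T(m)}{m}z^m. \tag{1}
$$
It has integer coefficients, by its product formula over closed orbits. Its radius of convergence is that of $\sum F_T(m)z^m$ and is at most one.

**Conjecture (Bell, Miles and Ward [5]).** *The function $\zeta_T$ is rational or admits a natural boundary.*

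The boundary is usually understood to be the circle of convergence. Theorem 1 refutes the conjecture wherever the boundary is allowed to lie.

The examples are parametrized by distinct odd primes $p_n\equiv1\pmod n$, one for each $n\ge1$. Choose an integer $g_n\ge2$ of multiplicative order $n$ modulo $p_n$ such that $p_n^2\nmid g_n^n-1$. If the last condition fails, replacing $g_n$ by $g_n+p_n$ restores it, because $p_n>n$.

- **Model I.** Let $X=\prod_n\mathbb Z/p_n\mathbb Z$, and let $T$ multiply the $n$-th coordinate by $g_n$.
- **Model II.** Let $X$ be the Pontryagin dual of the discrete group $\bigoplus_n\mathbb Z_{(p_n)}$, where $\mathbb Z_{(p)}$ consists of the rationals with denominator prime to $p$. Let $T$ be dual to multiplication by $g_n$ on the $n$-th summand.

In Model I, $X$ is totally disconnected and $T$ is an isometry of a product metric, so its entropy is zero. In Model II, the dual group is countable and torsion-free, so $X$ is metrizable and connected. No nonzero character has a finite orbit, so $T$ is ergodic and mixing for Haar measure [17].

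Put $e_n=1$ in Model I. In Model II, let $e_n$ be the product of those $p_d$ for which $n=dp_d^{\,j}$ with some $j\ge1$. In both models $1\le e_n\le n$, and $e_n$ depends only on the primes attached to proper divisors of $n$. Lemma 1 shows that
$$
F_T(m)=\prod_{n\mid m}p_ne_n. \tag{2}
$$

Throughout, $\mu$ is the Möbius function, $\mathbb D$ is the open unit disc, and $[z^m]f$ is a Taylor coefficient. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm of a sequence or of the coefficients of a power series. It is submultiplicative on power series.

## 3. Stagewise Interpolation Algorithm

Given positive targets $t_m$, the goal is to obtain $F_T(m)=t_m(1+x_m)$ with a small, structured sequence $x$. By (2) and Möbius inversion, this is equivalent to
$$
\prod_{d\mid n}\big(t_d(1+x_d)\big)^{\mu(n/d)}=p_ne_n\qquad\text{for all }n\ge1. \tag{3}
$$

List the positive integers as $n_1,n_2,\dots$ by increasing value of $\varphi$, breaking ties by size. The list begins $1,2,3,4,6,5,8,10,12$. Every proper divisor of $n$ precedes $n$, since $d\mid n$ implies $\varphi(d)\le\varphi(n)$. Write $\Omega_k=\{n_1,\dots,n_k\}$.

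Stage $k$ uses a real sequence $s^{(k)}\in\ell_1$ such that
$$
s^{(k)}_{n_k}=1,\qquad s^{(k)}_{n_j}=0\quad(j<k). \tag{4}
$$

**Algorithm 1.** Start with $x=0$. For $k=1,2,\dots$, put $n=n_k$ and perform these steps.

1. Compute $y=e_n^{-1}\prod_{d\mid n}\big(t_d(1+x_d)\big)^{\mu(n/d)}$.
2. Choose an unused prime $p_n\equiv1\pmod n$ in $(y,\,y+y^{3/4}]$.
3. Set $\delta_k=(1+x_n)(p_n/y-1)$.
4. Replace $x$ by $x+\delta_ks^{(k)}$.

The sequences $s^{(k)}$ are built from a window multiplied by a polynomial sequence of degree less than $k$. Such a polynomial sequence has Hankel rank at most $k$, and it is determined by its values on the $k$ columns in $\Omega_k$. For Theorem 1, an inner loop alternates this completion with a truncation that enforces analytic continuation.

The order of the stages is essential. With $t_m=A^m$, the rounding error at $n$ is bounded by about $A^{-\varphi(n)/4}$. In chronological order, the bound on the cost of interpolation would be $C^n$, which that error bound cannot offset. In the order above, only $O(\varphi(n))$ columns precede $n$, and the cost is at most $C^{\varphi(n)}$.

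## 4. Main Theoretical Results

The proofs are given in the Appendix.

**Theorem 1 (No natural boundary).** *There is an absolute constant $A_0$ such that, for every real $A\ge A_0$, each of Models I and II contains an automorphism $T$ with the following properties.*

*(a) $\sum_{m\ge1}|A^{-m}F_T(m)-1|\le1/4$. In particular, $\zeta_T$ has radius of convergence $1/A$.*

*(b) $\zeta_T$ continues analytically along every path from $0$ in $\mathbb C\setminus\{1/A,\,101/A\}$. In particular, it is holomorphic on $\mathbb C\setminus[1/A,\infty)$.*

*(c) For $|z|<1/A$,*
$$
\zeta_T(z)=\frac{E(\sqrt{1-Az})}{1-Az},
$$
*where $E$ is holomorphic and zero-free on the disc of radius $10$.*

*(d) $\zeta_T$ is transcendental over $\mathbb C(z)$.*

*For each $A$ and each model, continuum many distinct zeta functions arise in this way.*

**Theorem 2 (Every growth rate).** *For every real $A>1$, each of Models I and II contains an automorphism whose zeta function has radius of convergence $1/A$, is transcendental, and continues holomorphically to a neighborhood of $-1/A$.*

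**Remark 1 (Sharpness in the radius).** Let $0<\rho\le1$. By Theorem 2 and the Pólya–Carlson theorem, the dichotomy at the circle of convergence holds for all automorphisms with radius $\rho$ if and only if $\rho=1$.

**Remark 2 (The lower bound on $A$).** The slit plane in Theorem 1 has conformal radius $4/A$ at the origin. An integer power series that is holomorphic on a simply connected domain of conformal radius greater than one is rational, by Pólya's theorem [18]. Theorem 1 therefore cannot hold for $A<4$.

**Remark 3 (What is not settled).** Model I is not ergodic, and Model II has infinite dimension and infinite entropy. The theorems do not decide the restricted conjecture for ergodic automorphisms of finite entropy, or for finite-dimensional solenoids.

## 5. Summary

The Bell–Miles–Ward conjecture is false, even for mixing automorphisms of connected groups. The divisibility constraints on periodic point counts can be met one at a time, largest error first, by corrections built from sequences of increasing Hankel rank. The remaining question is whether ergodicity and finite entropy together force the dichotomy.

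## Appendix A. Roadmap of the Proofs

Lemma 1 proves the counting formula (2), and Lemma 2 describes the sets $\Omega_k$. Lemma 3 gives a condition under which Algorithm 1 converges. Appendices C and D then construct the sequences $s^{(k)}$ for the two theorems.

Besides standard facts from complex analysis and Pontryagin duality, the proofs use two published results.

**(P) Primes in short intervals.** For every $B>0$, uniformly for $n\le(\log y)^2$,
$$
\sum_{\substack{y<m\le y+y^{3/4}\\ m\equiv1\ (\mathrm{mod}\ n)}}\Lambda(m)=\frac{y^{3/4}}{\varphi(n)}+O_B\!\left(\frac{y^{3/4}}{(\log y)^B}\right),
$$
where $\Lambda$ is the von Mangoldt function. This is a special case of the Bombieri–Vinogradov theorem for intervals of length $y^\theta$ with $\theta>3/5$ [19].

**(L) The Le Roy–Lindelöf theorem** [20, Chapter V]. Let $\psi$ be holomorphic on $\operatorname{Re}s>0$, with $\psi(s)=O_\varepsilon(e^{\varepsilon|s|})$ on $\operatorname{Re}s\ge1/2$ for every $\varepsilon>0$. Then $\sum_{m\ge1}\psi(m)z^m$ extends holomorphically to $\mathbb C\setminus[1,\infty)$. This is needed only for Theorem 2.

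## Appendix B. Key Lemmas

**Lemma 1.** *Formula (2) holds in both models.*

*Proof.* The number of fixed points is the product of the numbers for the individual factors. In Model I, the $d$-th factor contributes $p_d$ if $d\mid m$, and $1$ otherwise.

In Model II, write $p=p_d$. By duality, the $d$-th factor contributes
$$
\big|\mathbb Z_{(p)}/(g_d^m-1)\mathbb Z_{(p)}\big|=p^{\operatorname{ord}_p(g_d^m-1)}.
$$
This is $1$ unless $d\mid m$. If $d\mid m$, lifting the exponent at the odd prime $p$ gives $\operatorname{ord}_p(g_d^m-1)=1+\operatorname{ord}_p(m/d)$. Finally, $\operatorname{ord}_p(m/d)$ counts the $j\ge1$ with $dp^j\mid m$, which is the exponent of $p$ in $\prod_{n\mid m}e_n$. ∎

**Lemma 2.** *There are absolute constants $c_0>0$ and $C_0\ge1$ such that, for all $n,k\ge1$,*
$$
\varphi(n)\ge c_0n^{2/3},\qquad \varphi(n_k)\ge c_0k,\qquad \sum_{m\in\Omega_k}m\le C_0k^2. \tag{5}
$$

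*Proof.* Write $(m/\varphi(m))^3=\sum_{d\mid m}a(d)$. Here $a$ is multiplicative and supported on squarefree integers, with $0\le a(p)=(1-1/p)^{-3}-1\le14/p$. Hence
$$
\sum_{m\le y}\Big(\frac m{\varphi(m)}\Big)^3\le y\prod_p\Big(1+\frac{14}{p^2}\Big)=:Cy. \tag{6}
$$
Keeping only the term $m=y=n$ gives the first inequality. In particular, the list $(n_k)$ is well defined.

Put $h=\varphi(n_k)$. By (6), for each $j\ge0$, at most $C2^{j+1}h\,8^{-j}$ integers in $(2^jh,2^{j+1}h]$ satisfy $\varphi(m)\le h$. Their sum is at most $4Ch^22^{-j}$. Therefore
$$
\frac{k^2}2\le\sum_{m\in\Omega_k}m\le(1+8C)h^2,
$$
which gives the second inequality.

Every $m\le h$ satisfies $\varphi(m)\le h$ and $m\le n_k$, so it belongs to $\Omega_k$. Thus $h\le k$, and the third inequality follows. ∎

Apply (P) with $B=3$, and note that proper prime powers contribute $O(\sqrt y)$. For large $y$ and $n\le(\log y)^2$, the interval $(y,y+y^{3/4}]$ then contains $\gg y^{3/4}/(\log y)^3$ primes congruent to $1$ modulo $n$. Fix $y_0\ge2$ such that this number is at least $c_0^{-1}(\log y)^2+1$ for all $y\ge y_0$.

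**Lemma 3 (Outer loop).** *Define*
$$
Y_n=\frac1{2n}\prod_{d\mid n}t_d^{\,\mu(n/d)},\qquad \xi_k=2Y_{n_k}^{-1/4}.
$$
*Suppose that (4) holds and that*
$$
Y_n\ge\max\{y_0,e^{\sqrt n}\}\ \text{ for all }n,\qquad \sum_k\xi_k\|s^{(k)}\|\le\frac14. \tag{7}
$$
*Then, in either model, Algorithm 1 can be carried out with $0<\delta_k\le\xi_k$. The resulting automorphism satisfies*
$$
F_T(m)=t_m(1+x_m),\qquad x=\sum_k\delta_ks^{(k)},\qquad\|x\|\le\frac14.
$$
*The choices in Step 2 yield continuum many sequences $F_T$.*

*Proof.* Suppose the first $k-1$ stages have been completed with $0<\delta_j\le\xi_j$. By (7), the current sequence satisfies $\|x\|\le1/4$. Put $n=n_k$. All proper divisors of $n$ have been treated, so $e_n$ is known. Moreover,
$$
\prod_{d\mid n}(1+x_d)^{\mu(n/d)}\ge\prod_{d\mid n}(1-|x_d|)\ge\frac34.
$$
Since $e_n\le n$, Step 1 gives $y\ge Y_n$. Thus $y\ge y_0$ and $n\le(\log y)^2$.

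By (5), $k\le n/c_0\le c_0^{-1}(\log y)^2$. The interval in Step 2 therefore contains at least $k+1$ admissible primes. All are odd, and at least two are unused. For any choice,
$$
0<\delta_k\le\tfrac54\,y^{-1/4}\le\xi_k.
$$

By (4), Step 4 multiplies $1+x_n$ by $p_n/y$ and preserves the coordinates in $\Omega_{k-1}$. So (3) now holds at $n$. Later stages preserve the coordinates in $\Omega_k$, which contains every divisor of $n$. Hence the $\ell_1$ limit satisfies (3) for all $n$, and Lemma 1 gives the formula for $F_T$.

Two runs that first differ at stage $k$ have different values of $F_T(n_k)$. This proves the last claim. ∎

## Appendix C. Proof of Theorem 1

Write $u=\sqrt{1-z}$ with $u(0)=1$, so that $\|u\|=2$ as a series in $z$. Let $\mathcal D=z\,d/dz$. For a finite set $\Omega\subset\mathbb Z_{\ge0}$, put $\mathcal P_\Omega f=([z^m]f)_{m\in\Omega}$. In the next two lemmas,
$$
|\Omega|=k\ge1,\qquad\sum_{m\in\Omega}m\le C_0k^2. \tag{8}
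$$
The constants $C_1,C_2,C_3$ are absolute.

**Lemma 4 (Rank-$k$ completion).** *There is a linear map $\mathcal I$ from $\mathbb R^\Omega$ to real polynomials of degree less than $2k$ such that*
$$
\mathcal P_\Omega\big[(\mathcal Ir)(u)\big]=r,\qquad\|\mathcal Ir\|\le C_1^k\|r\|.
$$
*Here $\|\mathcal Ir\|$ is the coefficient norm in the variable $u$.*

*Proof.* It suffices to treat the unit vector at $n\in\Omega$. Put $b_j(m)=[z^m](1-z)^{j-1/2}$, which is never zero, and define
$$
H=\frac1{b_k(n)}\prod_{m\in\Omega\setminus\{n\}}\frac{\mathcal D-m}{n-m}\;u^{2k-1}.
$$
The operator $\mathcal D$ multiplies the $m$-th Taylor coefficient by $m$. Thus the coefficient sequence of $H$ is $b_k$ times a polynomial sequence of degree $k-1$. It equals $1$ at $n$ and $0$ elsewhere on $\Omega$.

Since $\mathcal Du^j=\frac j2(u^j-u^{j-2})$, the function $H$ is a polynomial in $u$ with odd exponents between $1$ and $2k-1$. Each factor $\mathcal D-m$ multiplies its coefficient norm by at most $2(k+m)$.

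To bound $b_k(n)$ from below, use
$$
|b_1(n)|=\frac{\binom{2n}n}{4^n|2n-1|}\ge\frac1{(2n+1)^2},\qquad
\frac{b_{j+1}(n)}{b_j(n)}=\frac{j+1/2}{j+1/2-n}.
$$
Together with $(k-1)!\ge(k/e)^{k-1}$, these give
$$
|b_k(n)|\ge\frac1{(2n+1)^2}\Big(\frac{k}{e(k+n)}\Big)^{k-1}.
$$
Consequently,
$$
\|H\|\le(2n+1)^2(2e)^{k-1}\prod_{m\in\Omega\setminus\{n\}}\frac{(k+m)(k+n)}{k\,|n-m|}.
$$
Since $k+n\le k+m+|n-m|$, each factor in the product is at most
$$
\Big(1+\frac mk\Big)^2\Big(1+\frac k{|n-m|}\Big).
$$
By (8), $\prod_m(1+m/k)^2\le e^{2C_0k}$. On either side of $n$, the distances $|n-m|$ are distinct positive integers, so
$$
\prod_{m\in\Omega\setminus\{n\}}\Big(1+\frac k{|n-m|}\Big)\le\prod_{j=1}^k\Big(1+\frac kj\Big)^2=\binom{2k}k^2\le16^k.
$$
Finally, $n\le C_0k^2$, and hence $\|H\|\le C_1^k$. ∎

The polynomials of Lemma 4 are unbounded on the plane, so their sum need not converge there. The inner loop replaces them by functions that are bounded on a covering surface.

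Let $\Pi:\mathbb D\to\mathbb C\setminus\{\pm10i\}$ be the holomorphic universal covering with $\Pi(0)=0$ and $\Pi'(0)>0$. By uniqueness and symmetry under conjugation, its Taylor coefficients are real. Let $\chi$ be the inverse branch on $\{|u|<10\}$ with $\chi(0)=0$. Since $|\chi|<1$, its $j$-th coefficient has modulus at most $10^{-j}$. The real power series $\omega(z)=\chi(\sqrt{1-z})$ therefore satisfies
$$
\|\omega\|\le\sum_{j\ge1}\Big(\frac2{10}\Big)^j=\frac14,\qquad\Pi(\omega(z))=\sqrt{1-z}. \tag{9}
$$

**Lemma 5 (Inner loop).** *For every $r\in\mathbb R^\Omega$ there is a real polynomial $B$ with $\mathcal P_\Omega(B\circ\omega)=r$ and $\|B\|\le C_3^k\|r\|$.*

*Proof.* Put $R=\max\{1,\max_{|w|\le1/2}|\Pi(w)|\}$ and $M=(C_1R^2)^k$. Expand
$$
(\mathcal Ir)(\Pi(w))=\sum_{j\ge0}\beta_jw^j.
$$
Cauchy's estimate gives $|\beta_j|\le2^jM\|r\|$.

Choose an integer $C_2$ such that $D=C_2k$ satisfies $2^{1-D}M\le1/2$ for all $k$. Define the linear map $\mathcal Qr=\sum_{j<D}\beta_jw^j$. Then $\|\mathcal Qr\|\le2^DM\|r\|$, and (9) gives
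$$
\big\|r-\mathcal P_\Omega\big((\mathcal Qr)\circ\omega\big)\big\|\le\sum_{j\ge D}|\beta_j|4^{-j}\le\frac12\|r\|.
$$

Iterate
$$
r_0=r,\qquad r_{i+1}=r_i-\mathcal P_\Omega\big((\mathcal Qr_i)\circ\omega\big).
$$
The residuals satisfy $\|r_i\|\le2^{-i}\|r\|$. Thus $B=\sum_i\mathcal Qr_i$ is a polynomial of degree less than $D$, with $\|B\|\le2^{D+1}M\|r\|\le C_3^k\|r\|$. Telescoping gives $\mathcal P_\Omega(B\circ\omega)=r$. ∎

*Proof of Theorem 1.* By Lemma 2, the set $\{m-1:m\in\Omega_k\}$ satisfies (8). Apply Lemma 5 to the unit vector at $n_k-1$, and call the resulting polynomial $B_k$. Put
$$
t_m=A^m,\qquad s^{(k)}_m=[z^{m-1}]B_k(\omega(z)).
$$
Then (4) holds, and $\|s^{(k)}\|\le\|B_k\|\le C_3^k$.

Here $Y_n=A^{\varphi(n)}/(2n)$. By (5), for all sufficiently large $A$ and all $n$,
$$
Y_n\ge A^{\varphi(n)/2}\ge\max\{y_0,e^{\sqrt n}\}.
$$
In particular, $\xi_k\le2A^{-c_0k/8}$. Require also $A^{c_0/8}\ge10C_3$. Then $\sum_k\xi_kC_3^k\le2/9<1/4$, so Lemma 3 applies. This proves (a) and supplies continuum many zeta functions. It remains to prove (b)–(d) for each of them.

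The series $W=\sum_k\delta_kB_k$ satisfies $\|W\|\le1/4$. It is therefore holomorphic and bounded by $1/4$ on $\mathbb D$. Put $f=W\circ\omega$, so that $f(z)=\sum_{m\ge1}x_mz^{m-1}$. By (1),
$$
\zeta_T(z)=\frac1{1-Az}\exp\int_0^{Az}f(t)\,dt. \tag{10}
$$

Along any path from $0$ in $\mathbb C\setminus\{1,101\}$, the function $\sqrt{1-t}$ continues analytically and omits the values $\pm10i$. Its continuation lifts through the covering $\Pi$, which continues $\omega$ with values in $\mathbb D$. Hence $f$ continues along the path, and every branch is bounded by $1/4$. Formula (10) and the monodromy theorem give (b).

Substituting $t=1-v^2$ in (10) gives (c), with
$$
E(u)=\exp\int_u^1 2v\,W(\chi(v))\,dv.
$$

Suppose that $\zeta_T$ is algebraic. Then its logarithmic derivative is algebraic, and so is $f$. All branches of $f$ are reached by continuation along paths as above, so they are uniformly bounded. The coefficients of the monic minimal polynomial of $f$ are then bounded rational functions, hence constants. Thus $f$ is a constant $c$.

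By (10), $\zeta_T=e^{cAz}/(1-Az)$, which is algebraic only if $c=0$. But $c=x_1=\delta_1>0$, because $n_1=1$. This contradiction proves (d). ∎

## Appendix D. Proof of Theorem 2

When $A$ is close to one, a cost of $C_3^k$ is too large. Most columns will instead be corrected individually, and interpolation will be used only when $n_k/k$ is large.

**Lemma 6.** *For every $\varepsilon>0$ there are $L$ and $k_0$ with the following property. If $k\ge k_0$ and $n_k>Lk$, there is a real polynomial $q$ with $q(0)=0$ whose coefficient sequence satisfies (4), such that*
$$
\max_{|z+1|\le1/8}|q(z)|\le\|q\|\le e^{\varepsilon k}.
$$

*Proof.* Put $n=n_k$, $D=\lfloor n/2\rfloor$ and $P=\{j\in\Omega_{k-1}:|j-n|\le D\}$. Every element of $P$ is at least $n/2$, so (5) gives $K:=|P|\le2C_0k^2/n$. Define
$$
q=\binom{2D}D^{-1}\prod_{j\in P}\frac{\mathcal D-j}{n-j}\;\big[z^{n-D}(1+z)^{2D}\big].
$$
Its coefficients vanish for $|m-n|>D$. For $|m-n|\le D$,
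$$
[z^m]q=\frac{\binom{2D}{m-n+D}}{\binom{2D}D}\prod_{j\in P}\frac{m-j}{n-j}.
$$
Thus $q(0)=0$ and (4) holds.

The ratio of binomial coefficients is at most one. Suppose $P$ has $K_1$ elements below $n$ and $K_2$ above it. For $K\ge1$, the product has modulus at most
$$
\frac{n^K}{K_1!\,K_2!}\le\Big(\frac{2en}K\Big)^K\le\exp\big(2(2en)^{1/4}K^{3/4}\big)\le e^{Ck/\sqrt L},
$$
where $C$ is absolute and $\log t\le2t^{1/4}$ was used. The final bound also holds for $K=0$. Hence $\|q\|\le(C_0k^2+1)e^{Ck/\sqrt L}$. This is at most $e^{\varepsilon k}$ once $L$ and then $k_0$ are large enough.

Take $L\ge4$ with $L^2\ge8C_0$ as well. Then $K\le n/4$, and $q$ vanishes at $-1$ to order at least $2D-K\ge n/2$. Its degree is at most $3n/2$, so $|q|\le2^{3n/2}\|q\|$ on $|z+1|\le1$. The Schwarz lemma now gives, for $|z+1|\le1/8$,
$$
|q(z)|\le8^{-n/2}\,2^{3n/2}\|q\|=\|q\|.\qquad∎
$$

*Proof of Theorem 2.* Take $t_m=A^me^{\lambda\sqrt m}$ with $\lambda>0$. Then
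$$
Y_n=\frac{A^{\varphi(n)}e^{\lambda J(n)}}{2n},\qquad J(n)=\sqrt n\prod_{p\mid n}\big(1-p^{-1/2}\big)>0.
$$
By (5), already for $\lambda=0$ the first condition in (7) holds for all but finitely many $n$, and $\sum_nY_n^{-1/4}$ converges. Each $Y_n$ increases to infinity with $\lambda$. By dominated convergence, $\lambda$ can be fixed so that the first condition in (7) holds for all $n$ and $\sum_k\xi_k\le1/8$.

Put $\varepsilon=c_0(\log A)/10$, and take $L$ and $k_0$ from Lemma 6. By (5), after enlarging $k_0$,
$$
\xi_ke^{\lambda\sqrt{n_k}}\le A^{-\varphi(n_k)/5}\le e^{-2\varepsilon k}\quad(k\ge k_0),\qquad\sum_{k\ge k_0}e^{-\varepsilon k}\le\frac18. \tag{11}
$$

If $k\ge k_0$ and $n_k>Lk$, let $q_k$ be the polynomial of Lemma 6. Otherwise let $q_k=z^{n_k}$. Define
$$
s^{(k)}_m=e^{\lambda(\sqrt{n_k}-\sqrt m)}\,[z^m]q_k.
$$
These sequences satisfy (4). In the first case, $\xi_k\|s^{(k)}\|\le e^{-\varepsilon k}$ by (11). In the second case, $\|s^{(k)}\|=1$. So (7) holds, and Lemma 3 gives an automorphism with
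$$
\sum_{m\ge1}F_T(m)A^{-m}z^m=\sum_{m\ge1}e^{\lambda\sqrt m}z^m+\sum_k\delta_ke^{\lambda\sqrt{n_k}}q_k(z),\qquad|z|<1. \tag{12}
$$

Let $\eta=\min\{1/8,\varepsilon/L\}$ and $U=\mathbb D\cup\{|z+1|<\eta\}$. For $k\ge k_0$, we have $|q_k|\le e^{\varepsilon k}$ on $U$. This follows from Lemma 6 in the first case and from $(1+\eta)^{Lk}\le e^{\varepsilon k}$ in the second. By (11), the last series in (12) converges uniformly on $U$.

The first series on the right of (12) extends to $U$ by (L). Since $U$ is simply connected, dividing (12) by $z$, integrating and exponentiating extends $\zeta_T(z/A)$ to $U$.

Finally, $x\in\ell_1$ gives $F_T(m)\sim A^me^{\lambda\sqrt m}$, so the radius of convergence is $1/A$. An algebraic series with this radius has coefficients $O(A^mm^b)$ for some $b$. Thus $z\zeta_T'/\zeta_T=\sum F_T(m)z^m$ is transcendental, and so is $\zeta_T$. ∎
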